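# Thompson Sampling with a Transferred Prior: Worst-Case Safety and Its Optimal Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling can exploit a prior learned on earlier tasks, but a wrong prior can make its regret linear. Liu and Li asked whether the algorithm can be made insensitive to its prior while keeping a small Bayes regret when the prior is informative. We answer this for $K$-armed bandits with rewards from a one-parameter exponential family on a compact parameter interval. Only the prior has to be changed. Take any prior, however correlated, and any budget $B$ with $\sqrt{3KT\log K}\le B\le T$. We give each arm a small independent chance of a heavy-tailed shift. Exact Thompson sampling then has regret $O(B)$ on every instance, and the information-theoretic Bayes regret bound of the original prior increases by only $O(KT/B)$. No algorithm has a better trade-off. Consequently, an error of $\tau$ in total variation in the prior costs order $\sqrt{\tau KT}$ instead of $\tau T$. The main tool is a frequentist regret bound for correlated priors that depends only on their one-dimensional conditionals. We also show that two standard ways of robustifying a prior have worst-case regret $\Omega(T^{5/6})$ and $\Omega(T^{2/3})$, already with two arms.

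## I. Introduction

Thompson sampling [1] draws a model from the posterior and plays the best arm of that model. Knowledge from earlier tasks enters through the prior, which can describe both which arms are good and how the arms are related. If the prior is correct, the Bayes regret can be far below the minimax rate $\sqrt{KT}$ [2]. If it is wrong, the best arm may never be tried. Existing guarantees for a misspecified prior accordingly carry a penalty that grows at least linearly with the horizon [3], [4].

Liu and Li [5] quantified this sensitivity for two arms and two models. They observed that the algorithm may need to be modified to become less sensitive. They left open whether a modified version can still use an informative prior to obtain a small Bayes regret [5, Sec. 1.2]. They also asked for a sensitivity analysis of structured problems, such as the $K$-armed bandit, in which the true model has exponentially small prior mass [5, Sec. 6].

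The difficulty is that a transferred prior is correlated across arms. The classical frequentist analyses assume independent priors [6], [7]. The analysis of [8] allows correlation, but needs a finitely supported prior with an atom at the truth. The guarantees for hierarchical priors in [9] are Bayesian.

Other approaches give up exact posterior sampling. Lattimore [10] determined the optimal trade-off between the regrets with respect to different arms, and attained it with an index policy that uses no information about correlations. One can also supervise a base algorithm with a master algorithm [11], or add an optimistic term to the likelihood [12].

We show that exact posterior sampling attains the optimal trade-off, starting from an arbitrary prior. Our contributions are the following.

- We bound the worst-case regret of Thompson sampling under a correlated prior in terms of its one-dimensional conditionals. For a large class of hierarchical priors the bound is $O(\sqrt{KT\log K})$.
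- We give an explicit perturbation of any prior that guarantees regret $O(B)$ on all instances, at an additive Bayesian price of $O(KT/B)$. Both terms are free of logarithms, and the price is optimal among all algorithms.
- We deduce that the optimal cost of a total variation error $\tau$ in the prior is of order $\sqrt{\tau KT}$.
- We prove that mixing with a flat prior, either jointly [13] or arm by arm in the spirit of [14], does not restore $\sqrt T$ regret.

## II. Problem formulation and main results

There are $K\ge2$ arms and $T$ rounds. An instance is a vector $\theta\in[0,1]^K$. In round $t$ the learner plays an arm $A_t$ and observes an independent reward with law $P_{\theta_{A_t}}$.

**Assumption 1 (Reward Family).** We have $\frac{dP_v}{dP_0}(y)=e^{vy-F(v)}$, where $P_0$ is not a point mass and $F$ is finite on an open interval containing $[0,1]$.

After rescaling, this covers Bernoulli, Poisson, exponential and known-variance Gaussian rewards on any compact interval inside the natural parameter space. The mean $\mu(v)=F'(v)$ is increasing. We write $M=\max_{v\in[0,1]}\int y^2\,dP_v$. The letters $c,C$ denote positive constants that depend only on the family and may change from line to line.

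Let $a(\theta)$ be the smallest index that maximizes $\theta_a$. Given a prior $\pi$ on $[0,1]^K$, the algorithm $\mathrm{TS}(\pi)$ draws $\vartheta_t$ from the current posterior $\pi_t$ and plays $A_t=a(\vartheta_t)$. Its regret on $\theta$, and its Bayes regret when instances are drawn from $\nu$, are

$$
\mathcal R_T(\pi,\theta)=\mathbb E_\theta\sum_{t=1}^T\big(\mu(\theta_{a(\theta)})-\mu(\theta_{A_t})\big),\qquad
\mathcal{BR}_T(\pi,\nu)=\int\mathcal R_T(\pi,\theta)\,\nu(d\theta).
$$

We are handed a *source prior* $\nu$ on $[0,1]^K$, about which nothing is assumed. We seek $\pi$ such that both $\mathcal{BR}_T(\pi,\nu)$ and $\sup_\theta\mathcal R_T(\pi,\theta)$ are small. The proofs are collected in the Appendix.

### A. Worst-Case Regret for Correlated Priors

**Definition 1 (Spread Prior).** Let $\gamma,\varepsilon\in(0,1]$. A probability measure $\lambda$ on $[0,1]$ is $(\gamma,\varepsilon)$-*spread* if, for all intervals $I\subseteq J\subseteq[0,1]$ with $|J|\ge\varepsilon$,

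$$
\lambda(I)\ \ge\ \gamma\,\frac{|I|}{|J|}\sqrt{\frac{\varepsilon}{|J|}}\;\lambda(J). \tag{1}
$$

A prior on $[0,1]^K$ is $(\gamma,\varepsilon)$-spread if the conditional law of each coordinate, given all the others, is almost surely $(\gamma,\varepsilon)$-spread.

Condition (1) is linear in $\lambda$, so it is preserved by mixtures. It also allows $\lambda$ to put almost all its mass on one atom.

**Theorem 1 (Regret with a Spread Prior).** If $\pi$ is $(\gamma,\varepsilon)$-spread, then

$$
\sup_{\theta\in[0,1]^K}\mathcal R_T(\pi,\theta)\le C\left(T\varepsilon+\frac{\gamma^{-1}+K\log K}{\varepsilon}\right).
$$

**Remark 1.** The prior mass of a neighborhood of $\theta$ does not appear in the bound, and it may be exponentially small in $K$. Note also that $1/\gamma$ is not multiplied by $K$. This is what makes the trade-off below optimal.

### B. Cost of Enlarging the Prior

A safe algorithm must sometimes override the source prior. Our benchmark is the regret that $\mathrm{TS}(\nu)$ incurs on the remaining rounds.

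**Definition 2 (Interrupted Regret).** An *interrupted* version of $\mathrm{TS}(\nu)$ tosses a coin with history-dependent bias in each round. On heads it samples from the posterior of $\nu$, given all data so far, and plays the best arm of the sample. On tails it follows an arbitrary policy. Let $\mathcal R_T^\circ(\nu)$ be the supremum, over all such versions, of the expected regret on the heads rounds when $\theta\sim\nu$.

The analysis of Russo and Van Roy [2] is unaffected by interruptions. Let $H(\nu)$ be the entropy of $a(\theta)$ under $\nu$. Let $d(\nu)\le K$ be the smallest dimension of a linear subspace that contains the mean vector $(\mu(\theta_a))_{a\le K}$ almost surely.

**Proposition 1 (Information-Theoretic Bound).** $\mathcal R^\circ_T(\nu)\le2\sqrt{M\,d(\nu)H(\nu)\,T}$.

**Theorem 2 (Cost of Contamination).** Let $\pi=(1-\delta)\nu+\delta\nu'$, where $\nu,\nu'$ are arbitrary priors and $\delta\le1/2$. Then

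$$
\mathcal{BR}_T(\pi,\nu)\le\mathcal R_T^\circ(\nu)+8\sqrt{M\delta KT}.
$$

For two arms and two point masses $\nu,\nu'$, the rate $\sqrt{\delta T}$ was obtained in [5] under a bounded likelihood ratio assumption.

### C. The Optimal Trade-off

We link the target parameter to a source parameter through a conditional prior, a device also used for prediction under logarithmic loss [15]. Heavy tails are a classical way to resolve conflicts between sources of information [16]. Here the weight, scale and exponent of the tail all enter the bound.

**Definition 3 (Safe Prior).** Given $B\in[\sqrt{3KT\log K},\,T]$, set

$$
\eta=\frac T{B^2},\qquad \varepsilon=\frac BT,\qquad g_\varepsilon(u)=\frac{\sqrt\varepsilon}{4(\varepsilon+|u|)^{3/2}}\quad(u\in\mathbb R).
$$

Draw $m\sim\nu$. Independently for each arm, let $\xi_a=0$ with probability $1-\eta$, and otherwise draw $\xi_a$ from the density $g_\varepsilon$. Put $\vartheta_a=m_a+\xi_a$ if this lies in $[0,1]$, and $\vartheta_a=m_a$ if not. The law of $\vartheta$ is denoted by $\nu^B$.

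**Theorem 3 (Safety and Its Price).** For every source prior $\nu$ and every $B\in[\sqrt{3KT\log K},\,T]$,

$$
\sup_{\theta}\mathcal R_T(\nu^B,\theta)\le CB
\qquad\text{and}\qquad
\mathcal{BR}_T(\nu^B,\nu)\le\mathcal R_T^\circ(\nu)+C\,\frac{KT}B .
$$

The matching lower bound is the argument of Lattimore [10], adapted to our setting.

**Proposition 2 (Optimality).** There is $c_0>0$ with the following property. For every $B\le c_0T$ there is a point mass $\nu$, so that $\mathcal R_T^\circ(\nu)=0$, such that every policy with worst-case regret at most $B$ has Bayes regret at least $cKT/B$ under $\nu$.

Theorem 3 also covers a source prior that is only approximately correct.

**Theorem 4 (Misspecified Priors).** Let $K/T\le\tau\le1/(6\log K)$ and $B=\sqrt{KT/\tau}$. For all priors $\nu,\nu^*$ with $\mathrm{TV}(\nu,\nu^*)\le\tau$,

$$
\mathcal{BR}_T(\nu^B,\nu^*)\le\min\Big\{\mathcal R_T^\circ(\nu),\ 2\sqrt{M\,d(\nu^*)H(\nu^*)\,T}\Big\}+C\sqrt{\tau KT}.
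$$

Conversely, there is a point mass $\nu$ such that every policy has Bayes regret at least $c\sqrt{\tau KT}$ under some $\nu^*$ with $\mathrm{TV}(\nu,\nu^*)\le\tau$.

The second term in the minimum is the bound for the unknown true prior. For comparison, when $\nu$ is a point mass, the unmodified $\mathrm{TS}(\nu)$ plays one arm forever and loses $c\tau T$ under some such $\nu^*$.

**Remark 2 (Scope).** No policy has worst-case regret of order below $\sqrt{KT}$ when $T\ge K$. The budgets left out of Theorem 3 therefore span a factor of order $\sqrt{\log K}$. Our Bayesian guarantee is relative to $\mathcal R_T^\circ(\nu)$. We do not claim it relative to $\mathcal{BR}_T(\nu,\nu)$, which may be smaller.

**Remark 3 (Unknown Horizon).** Fix $\eta\le1/(2K)$ and replace $g_\varepsilon$ by $\sum_{i\ge0}g_{2^{-i}}/((i+1)(i+2))$. The two cases in Appendix D show that the resulting prior is spread at every scale $\varepsilon=2^{-i}$, with $\gamma=\eta/(21(i+1)(i+2))$. Theorems 1 and 2 then give worst-case regret $C(\sqrt{T/\eta}\,\log T+\sqrt{KT\log K})$ and price $CK\sqrt{\eta T}$, simultaneously for all $T\ge2$.

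### D. Flat Mixtures and Negative Transfer

Fix $\eta\in(0,1/2]$ and consider two simpler safeguards.

- The joint mixture is $\nu^{\rm mix}=(1-\eta)\nu+\eta\,\mathrm{Unif}([0,1]^K)$.
- The arm-wise mixture $\nu^{\rm arm}$ draws $m\sim\nu$ and replaces each coordinate by a uniform variable, independently with probability $\eta$.

**Proposition 3 (Negative Transfer).** Let $K=2$ and $T\ge C$. Then

$$
\sup_{\nu,\theta}\mathcal R_T(\nu^{\rm mix},\theta)\ge cT^{5/6},
\qquad
cT^{2/3}\le\sup_{\nu,\theta}\mathcal R_T(\nu^{\rm arm},\theta)\le \frac C\eta\,T^{2/3}.
$$

**Remark 4.** The uniform prior alone has regret $O(\sqrt T)$ for $K=2$, by Theorem 1. So the source can do polynomial harm even when it receives only half of the weight. The cause is the cost of $\frac12\log n$ for learning a parameter from $n$ samples [17]. The flat component pays this cost, while a source that fits the data does not. The posterior weight of the flat component therefore decays, and exploration decays with it. The prior $\nu^B$ avoids this because it can revise one arm at a time, at every scale above $\varepsilon$.

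## III. Examples

*Hierarchical priors.* Suppose that $\pi$ has a positive density whose logarithm changes by at most $\Lambda$ when one coordinate is changed. Then $\pi$ is $(e^{-\Lambda},\varepsilon)$-spread for every $\varepsilon$. Optimizing $\varepsilon$ in Theorem 1, and using $\mathcal R_T\le CT$ if the optimum exceeds one, gives

$$
\sup_\theta\mathcal R_T(\pi,\theta)\le C\sqrt{T\,(e^{\Lambda}+K\log K)} .
$$

This covers Markov random fields with bounded degrees and bounded interactions. It also covers every hierarchical prior under which, given the hyperparameters, the coordinates are independent normals truncated to $[0,1]$, with locations in $[0,1]$ and squared scales at least $1/(2\Lambda)$. The hyperprior is arbitrary. Although the joint density may vary by a factor $e^{K\Lambda}$, for bounded $\Lambda$ the rate equals the one proved in [6] for independent Gaussian priors.

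*Low-dimensional sources.* Suppose that the source prior confines the mean vector to a subspace of dimension $d$, with $K\ge3d\log^2K$ and $T\ge2K^2$. Take $B=K\sqrt{T/(d\log K)}$. Then $\mathrm{TS}(\nu^B)$ has Bayes regret $O(\sqrt{dT\log K})$ under $\nu$, which is the order of the bound in [2] for the unmodified algorithm. It also has regret $O(B)$ on every instance, however far that instance is from the subspace.

## Appendix: Proofs

Fix $b\in(0,1]$ such that $F$ is finite on a neighborhood of $[-b,1+b]$. On this interval, $0<\sigma^2\le F''\le\bar\sigma^2$ for some constants $\sigma,\bar\sigma$. Hence, for $v'\le v$ in $[0,1]$, the difference $\mu(v)-\mu(v')$ lies between $\sigma^2(v-v')$ and $\bar\sigma^2(v-v')$. Both KL divergences between $P_v$ and $P_{v'}$ are at most $\bar\sigma^2(v-v')^2/2$.

### A. One-Dimensional Estimates

Fix $\theta$ and generate the rewards in advance, so that the $i$-th play of arm $a$ returns $Y_{a,i}$. Fix an arm $a$ and write $u=v-\theta_a$. The likelihood ratio of $v$ to $\theta_a$ after $n$ plays is

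$$
\ell_n(v)=e^{uS_n-nD(u)},\qquad S_n=\sum_{i\le n}\big(Y_{a,i}-\mu(\theta_a)\big),\qquad D(u)=F(\theta_a+u)-F(\theta_a)-uF'(\theta_a).
$$

Let $G_n=\max_{v\in[-b,1+b]}\log\ell_n(v)\ge0$. With $q=5/4$, define the blocks $Q_j=\{n\in\mathbb N:q^j\le n<q^{j+1}\}$ for $j\ge0$. Let $G_j^*=\max_{n\in Q_j}G_n$, with $G_j^*=0$ for an empty block. Part (iii) below is a standard peeling bound, as in [18].

**Lemma 1.** Uniformly in $\theta_a\in[0,1]$, $n\ge1$ and $j\ge0$:

- (i) $\log\ell_n(v)\le1.02\,G_n-c_1nu^2$ for all $v\in[0,1]$, where $c_1>0$ is a constant.
- (ii) $\log\ell_n(v)\ge-0.01\,G_n-C$ whenever $|u|\le b/(100\sqrt n)$.
- (iii) $\mathbb E\,e^{0.78\,G_j^*}\le C$.

*Proof.* (i) Let $\kappa=1/1.02$. Strong convexity gives $D(\kappa u)\le\kappa D(u)-\sigma^2\kappa(1-\kappa)u^2/2$. Insert this into $\kappa uS_n-nD(\kappa u)\le G_n$ and divide by $\kappa$.

(ii) Since $\theta_a-100u\in[-b,1+b]$, we have $-100uS_n-nD(-100u)\le G_n$. Both $nD(-100u)$ and $nD(u)$ are at most $\bar\sigma^2b^2/2$, and the claim follows.

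(iii) Write $G_n=nD^*(S_n/n)$, where $D^*(s)=\max\{us-D(u):\theta_a+u\in[-b,1+b]\}$. This function is nonnegative, convex and continuous. It vanishes at $0$ and is unbounded in both directions.

Given $z>0$, choose $s_-<0<s_+$ with $D^*(s_\pm)=z/q^{j+1}$, and let $u_-<0<u_+$ be the corresponding maximizers. If $G_n>z$ for some $n\in Q_j$, then $S_n/n\notin[s_-,s_+]$. For one of the two signs we then have

$$
u_\pm S_n-nD(u_\pm)\ge nz/q^{j+1}\ge z/q .
$$

Ville's inequality for the two mean-one martingales $e^{u_\pm S_n-nD(u_\pm)}$ gives $\mathbb P(G_j^*>z)\le2e^{-0.8z}$. ∎

For $x\in[\varepsilon,1]$ let $W_a(x)=\{v\in[0,1]:|v-\theta_a|<x\}$.

**Lemma 2.** Let $\lambda$ be any $(\gamma,\varepsilon)$-spread measure, and let $\lambda_n(dv)\propto\ell_n(v)\lambda(dv)$. Then

$$
\lambda_n\big(W_a(x)^c\big)\le\psi_{a,n}(x)\,\lambda_n\big(W_a(x)\big),
$$

where

$$
\psi_{a,0}(x)=\frac1{\gamma x\sqrt\varepsilon},\qquad
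\psi_{a,n}(x)=\frac C\gamma\sqrt{\frac x\varepsilon}\,(nx^2)^{-3/4}\,e^{1.03\,G_n-cnx^2}\quad(n\ge1).
$$

In particular, $\psi_{a,n}$ does not depend on $\lambda$.

*Proof.* For $n=0$, apply (1) with $I=W_a(x)$ and $J=[0,1]$, noting that $|W_a(x)|\ge x$.

For $n\ge1$ put $r=n^{-1/2}$ and $\rho=\max(x,r)$. Define

$$
I=\{v\in[0,1]:|u|<\min(x,br/100)\},\qquad J_k=\{v\in[0,1]:|u|\le(k+1)\rho\}\quad(k\ge0).
$$

Then $I\subseteq W_a(x)\cap J_k$, $|I|\ge c\min(x,r)$ and $\varepsilon\le|J_k|\le2(k+1)\rho$. By (1),

$$
\lambda(J_k)\le\frac{C(k+1)^{3/2}\rho^{3/2}}{\gamma\sqrt\varepsilon\,\min(x,r)}\,\lambda(I).
$$

On $W_a(x)^c$ we have $nu^2\ge nx^2$, and $|u|\ge k\rho$ implies $nu^2\ge k^2$. Lemma 1(i) therefore gives

$$
\int_{W_a(x)^c}\ell_n\,d\lambda\le e^{1.02G_n-c_1nx^2/2}\sum_{k\ge0}e^{-c_1k^2/2}\lambda(J_k).
$$

Lemma 1(ii) gives $\int_{W_a(x)}\ell_n\,d\lambda\ge c\,e^{-0.01G_n}\lambda(I)$.

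Take the ratio of these two bounds. With $w=nx^2$,

$$
\frac{\rho^{3/2}}{\min(x,r)}=\sqrt x\,\max(w^{-3/4},w^{1/2})\le C\sqrt x\,w^{-3/4}e^{c_1w/4},
$$

which proves the claim. ∎

### B. Proof of Theorem 1

Let $a^*=a(\theta)$, and let $N_a(t)$ count the plays of arm $a$ before round $t$. Let $\mathcal G$ be generated by all the $Y_{a,i}$, and let $\mathcal G_t$ be generated by $\mathcal G$ and $\vartheta_1,\dots,\vartheta_{t-1}$. Given $\mathcal G_t$, the sample $\vartheta_t$ has law $\pi_t$.

The likelihood is a product over arms. Thus, under $\pi_t$, the conditional law of coordinate $a$ given the others has the form $\lambda_{N_a(t)}$ for a spread measure $\lambda$. This $\lambda$ depends on the other coordinates, but the bound in Lemma 2 does not.

Since $\vartheta_{t,A_t}=\max_a\vartheta_{t,a}$,

$$
\theta_{a^*}-\theta_{A_t}=\big(\theta_{a^*}-\max_a\vartheta_{t,a}\big)+\big(\vartheta_{t,A_t}-\theta_{A_t}\big).
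$$

Every number $z\le1$ satisfies $z\le\varepsilon+\int_\varepsilon^1\mathbf 1\{z\ge x\}\,dx$. Hence

$$
\mathcal R_T(\pi,\theta)\le\bar\sigma^2\Big(2T\varepsilon+\int_\varepsilon^1U(x)\,dx+\sum_{a=1}^K\int_\varepsilon^1O_a(x)\,dx\Big), \tag{2}
$$

where

$$
U(x)=\mathbb E\sum_{t\le T}\mathbf 1\{\max_a\vartheta_{t,a}\le\theta_{a^*}-x\},\qquad
O_a(x)=\mathbb E\sum_{t\le T}\mathbf 1\{A_t=a,\ \vartheta_{t,a}\ge\theta_a+x\}.
$$

Below we write $w_j=q^jx^2$.

**Step 1: underestimation.** We use the odds comparison of Agrawal and Goyal [6], conditionally on the other coordinates. Let

$$
\mathcal E=\{\max_{a\ne a^*}\vartheta_{t,a}\le\theta_{a^*}-x\}.
$$

The event counted by $U(x)$ is contained in $\mathcal E\cap\{\vartheta_{t,a^*}\notin W_{a^*}(x)\}$. On $\mathcal E\cap\{\vartheta_{t,a^*}\in W_{a^*}(x)\}$, arm $a^*$ is played. The event $\mathcal E$ depends only on the other coordinates, so Lemma 2 yields

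$$
\mathbb P\big(\max_a\vartheta_{t,a}\le\theta_{a^*}-x\ \big|\ \mathcal G_t\big)\le\psi_{a^*,N_{a^*}(t)}(x)\;\mathbb P(A_t=a^*\mid\mathcal G_t).
$$

For each $n$, at most one round has both $A_t=a^*$ and $N_{a^*}(t)=n$. Given $\mathcal G$, the expected number of counted rounds with $N_{a^*}(t)\in Q_j$ is therefore at most $\min(T,\Psi_j)$, where

$$
\Psi_j=\sum_{n\in Q_j}\psi_{a^*,n}(x)\le\frac{C\,w_j^{1/4}\,e^{1.03G_j^*-cw_j}}{\gamma\sqrt\varepsilon\,x^{3/2}}.
$$

Here we used $|Q_j|\le q^{j+1}=qw_j/x^2$. In the same way, the rounds with $N_{a^*}(t)=0$ contribute at most $\psi_{a^*,0}(x)$.

Now use $\min(T,\Psi_j)\le T^{1/4}\Psi_j^{3/4}$. Lemma 1(iii) applies because $\frac34\cdot1.03<0.78$. The sum $\sum_jw_j^{3/16}e^{-3cw_j/4}$ runs over a geometric sequence, so it is bounded uniformly in $x$. We obtain

$$
U(x)\le\frac1{\gamma x\sqrt\varepsilon}+C\,T^{1/4}\gamma^{-3/4}\varepsilon^{-3/8}x^{-9/8}.
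$$

Integrating, and using $\log(1/\varepsilon)\le\varepsilon^{-1/2}$, gives

$$
\int_\varepsilon^1U(x)\,dx\le\frac1{\gamma\varepsilon}+C(T\varepsilon)^{1/4}(\gamma\varepsilon)^{-3/4}\le C\Big(T\varepsilon+\frac1{\gamma\varepsilon}\Big). \tag{3}
$$

**Step 2: overestimation.** Let $n_0\ge x^{-2}$. At most $2n_0$ rounds have $A_t=a$ and $N_a(t)<n_0$. In a round with $N_a(t)\ge n_0$, Lemma 2 gives

$$
\mathbb P(\vartheta_{t,a}\ge\theta_a+x\mid\mathcal G_t)\le\min\big(1,\psi_{a,N_a(t)}(x)\big)\le\sup_{n\ge n_0}\psi_{a,n}(x)^{3/4}.
$$

Bound the supremum by a sum over blocks, and use $nx^2\ge1$ and $\gamma^{-1}\sqrt{x/\varepsilon}\ge1$. By Lemma 1(iii), its expectation is at most

$$
\frac C\gamma\sqrt{\frac x\varepsilon}\sum_{j:\,q^{j+1}>n_0}e^{-3cw_j/4}\le\frac C\gamma\sqrt{\frac x\varepsilon}\;e^{-c_2n_0x^2}
$$

for a constant $c_2\in(0,1]$. Choose

$$
n_0=\frac1{c_2x^2}\log\Big(\frac{eK}\gamma\Big(\frac x\varepsilon\Big)^{5/2}\Big).
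$$

Then $O_a(x)\le2n_0+CT\varepsilon^2/(Kx^2)$, and so

$$
\sum_{a=1}^K\int_\varepsilon^1O_a(x)\,dx\le C\Big(T\varepsilon+\frac K\varepsilon\log\frac{eK}\gamma\Big). \tag{4}
$$

Finally,

$$
K\log\frac{eK}\gamma=K\log(eK^2)+K\log\frac1{K\gamma}\le CK\log K+\frac1\gamma .
$$

Combining (2), (3) and (4) proves the theorem. ∎

### C. Proofs of Proposition 1 and Theorem 2

Let $f,f'$ be the densities, with respect to $P_0$, of two mixtures of the laws $P_v$, $v\in[0,1]$. Suppose that their means differ by $\zeta$. Cauchy–Schwarz applied to $\int y(\sqrt f-\sqrt{f'})(\sqrt f+\sqrt{f'})\,dP_0$ gives

$$
\int\sqrt{ff'}\,dP_0\le1-\frac{\zeta^2}{8M},
\qquad\text{and hence}\qquad
\mathrm{KL}(f\|f')\ge-2\log\int\sqrt{ff'}\,dP_0\ge\frac{\zeta^2}{4M}. \tag{5}
$$

In this subsection $\mathbb E_t$ and $\mathbb P_t$ condition on the learner's history before round $t$. Terms that condition on a null event are set to zero.

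*Proof of Proposition 1.* We follow [2], with (5) in place of Pinsker's inequality. Let $p_a=\mathbb P_t(a(\theta)=a)$, and define the matrix

$$
X_{aa'}=\sqrt{p_ap_{a'}}\,\Big(\mathbb E_t[\mu(\theta_a)\mid a(\theta)=a']-\mathbb E_t[\mu(\theta_a)]\Big).
$$

Its rank is at most $d(\nu)$. On heads, the expected regret is $r_t=\operatorname{tr}X$. By (5), the information gained about $a(\theta)$ on heads is $i_t\ge\|X\|_F^2/(4M)$. Thus

$$
r_t^2\le d(\nu)\|X\|_F^2\le4M\,d(\nu)\,i_t .
$$

Let $h_t$ be the probability of heads. The information gained on tails is nonnegative, so the chain rule gives $\mathbb E\sum_th_ti_t\le H(\nu)$. By Cauchy–Schwarz, $\mathbb E\sum_th_tr_t\le\sqrt{4M\,d(\nu)H(\nu)T}$. ∎

*Proof of Theorem 2.* Introduce a label $Z\in\{0,1\}$ with $\mathbb P(Z=1)=\delta$. Draw $\theta$ from $\nu$ if $Z=0$ and from $\nu'$ if $Z=1$. We may implement $\mathrm{TS}(\pi)$ by drawing $(Z_t,\vartheta_t)$ from the joint posterior of $(Z,\theta)$.

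This is an interrupted version of $\mathrm{TS}(\nu)$, in which heads means $Z_t=0$. Therefore

$$
\mathcal{BR}_T(\pi,\nu)\le\mathcal R_T^\circ(\nu)+\frac1{1-\delta}\,\mathbb E\sum_t\mathbf 1\{Z=0,Z_t=1\}\big(\mu(\theta_{a(\theta)})-\mu(\theta_{A_t})\big). \tag{6}
$$

Since $A_t$ is optimal for $\vartheta_t$,

$$
\mu(\theta_{a(\theta)})-\mu(\theta_{A_t})\le\big[\mu(\theta_{a(\theta)})-\mu(\vartheta_{t,a(\theta)})\big]+\big[\mu(\vartheta_{t,A_t})-\mu(\theta_{A_t})\big]. \tag{7}
$$

For each pair $(a,z)\in\{1,\dots,K\}\times\{0,1\}$, consider the events $V=\{Z=z,\ a(\theta)=a\}$ and $V'=\{Z=1-z\}$. Put

$$
\alpha_t=\mathbb P_t(V),\qquad\alpha_t'=\mathbb P_t(V'),\qquad\zeta_t=\mathbb E_t[\mu(\theta_a)\mid V]-\mathbb E_t[\mu(\theta_a)\mid V'].
$$

Given the history, $(Z,\theta)$ and $(Z_t,\vartheta_t)$ are independent and identically distributed. Multiply (7) by $\mathbf 1\{Z=0,Z_t=1\}$ and apply $\mathbb E_t$. The first bracket gives the sum of $\alpha_t\alpha'_t\zeta_t$ over the pairs with $z=0$. The second gives the same sum over the pairs with $z=1$.

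Fix a pair and let $\Phi_t=\sqrt{\alpha_t\alpha_t'}$, a square-root potential of the kind used by Walker [19]. For the arm played in round $t$, let $f$, $f'$ and $\bar f$ be the predictive densities of the reward given $V$, given $V'$, and unconditionally. By Bayes' rule, the reward $y$ multiplies $\Phi_t$ by $\sqrt{f(y)f'(y)}/\bar f(y)$. The mean of this factor is $\int\sqrt{ff'}\,dP_0\le1$.

Arm $a$ is played with probability at least $\alpha_t$, so (5) gives

$$
\mathbb E_t\Phi_{t+1}\le\Phi_t\Big(1-\frac{\alpha_t\zeta_t^2}{8M}\Big).
$$

It follows that $\mathbb E\Phi_t\le\Phi_1$ and $\mathbb E\sum_t\Phi_t\alpha_t\zeta_t^2\le8M\Phi_1$. Since $\alpha_t\alpha_t'|\zeta_t|\le\sqrt{\Phi_t}\,\sqrt{\Phi_t\alpha_t\zeta_t^2}$, Cauchy–Schwarz yields

$$
\mathbb E\sum_{t\le T}\alpha_t\alpha_t'|\zeta_t|\le\Phi_1\sqrt{8MT}.
$$

The values of $\Phi_1$ over the $2K$ pairs sum to at most $2\sqrt{K\delta(1-\delta)}$. The last term of (6) is thus at most $2\sqrt{8MKT\delta/(1-\delta)}\le8\sqrt{M\delta KT}$. ∎

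### D. Proof of Theorem 3

Let $\omega$ be the law of $\vartheta_a$ given $m$. It consists of an atom at $m_a$ and the density $\eta g_\varepsilon(v-m_a)$ on $[0,1]$. We claim that $\omega$ is $(\eta/21,\varepsilon)$-spread. Let $I\subseteq J$ with $L=|J|\ge\varepsilon$.

- Suppose that $\operatorname{dist}(m_a,J)\le L$. Then $\varepsilon+|v-m_a|\le3L$ on $I$. So $\omega(I)\ge\eta\sqrt\varepsilon\,|I|/(4(3L)^{3/2})$. This gives (1), because $4\cdot3^{3/2}<21$ and $\omega(J)\le1$.
- Suppose that $\operatorname{dist}(m_a,J)>L$. Then $J$ misses the atom, and the density varies on $J$ by a factor of at most $2^{3/2}$. So $\omega(I)\ge2^{-3/2}(|I|/L)\,\omega(J)$, which again gives (1).

The coordinates of $\vartheta$ are independent given $m$. Hence the law of $\vartheta_a$ given the other coordinates is a mixture of measures of the form $\omega$. It follows that $\nu^B$ is $(\eta/21,\varepsilon)$-spread. Since $T\varepsilon=1/(\eta\varepsilon)=B$, Theorem 1 gives

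$$
\sup_\theta\mathcal R_T(\nu^B,\theta)\le C\Big(B+\frac{KT\log K}B\Big)\le CB .
$$

Next, $\nu^B=(1-\delta)\nu+\delta\nu'$ for some prior $\nu'$, where

$$
\delta=1-(1-\eta)^K\le KT/B^2\le1/2 .
$$

Theorem 2 bounds the price by $8\sqrt M\,KT/B$. ∎

### E. Proofs of Proposition 2 and Theorem 4

*Proof of Proposition 2.* Take $c_0=\sigma^2/16$ and $\Delta=8B/(\sigma^2T)\le1/2$. Let $\nu$ be the point mass at $m=(\frac12,\frac12-\Delta,\dots,\frac12-\Delta)$. For $a\ge2$, let $m^{(a)}$ be $m$ with coordinate $a$ raised to $\frac12+\Delta$.

Consider the event that arm 1 is played at least $T/2$ times. The regret is at most $B$ on every instance. By Markov's inequality, this event has probability at least $3/4$ under $m$ and at most $1/4$ under $m^{(a)}$.

Pinsker's inequality and the chain rule now give $2\bar\sigma^2\Delta^2\,\mathbb E_mN_a(T+1)\ge1/2$. The regret on $m$ is therefore at least

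$$
(K-1)\,\frac{\sigma^2\Delta}{4\bar\sigma^2\Delta^2}\ge\frac{cKT}B .
$$

∎

*Proof of Theorem 4.* The chosen $B$ is in the range of Theorem 3, and $\tau B=KT/B=\sqrt{\tau KT}$. Since regret is nonnegative,

$$
\mathcal{BR}_T(\nu^B,\nu^*)\le\mathcal{BR}_T(\nu^B,\nu)+\tau\sup_\theta\mathcal R_T(\nu^B,\theta).
$$

Theorem 3 gives the bound with $\mathcal R_T^\circ(\nu)$.

For the second bound, let $\tau_0=\mathrm{TV}(\nu,\nu^*)$, and let $\nu_0$ be the normalized common part $\nu\wedge\nu^*$. It is a mixture component of both $\nu$ and $\nu^*$, with weight $1-\tau_0$. The weight $\delta$ of Appendix D is at most $\tau$. So $\nu_0$ is also a component of $\nu^B$, with weight at least $1-2\tau\ge1/2$. Theorems 2 and 3 give

$$
\mathcal{BR}_T(\nu^B,\nu^*)\le(1-\tau_0)\,\mathcal{BR}_T(\nu^B,\nu_0)+C\tau B\le(1-\tau_0)\,\mathcal R_T^\circ(\nu_0)+C\sqrt{\tau KT}.
$$

We have $d(\nu_0)\le d(\nu^*)$, and concavity of entropy gives $(1-\tau_0)H(\nu_0)\le H(\nu^*)$. Proposition 1 completes the upper bound.

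For the converse, apply Proposition 2 with $B'=c_0\sqrt{KT/\tau}\le c_0T$, and let $\nu$ be the resulting point mass. A policy either has regret at least $cKT/B'$ under $\nu$, or has regret more than $B'$ on some $\theta$. In the second case, moving mass $\tau$ from $\nu$ to $\theta$ makes its Bayes regret at least $\tau B'$. Both quantities are at least $c\sqrt{\tau KT}$. ∎

### F. Proof of Proposition 3

**Upper bound.** Each one-dimensional conditional $\lambda$ of $\nu^{\rm arm}$ satisfies $\lambda(I)\ge\eta|I|$. So $\nu^{\rm arm}$ is $(\eta\varepsilon,\varepsilon)$-spread for every $\varepsilon$. Apply Theorem 1 with $\varepsilon=T^{-1/3}$.

**Lower bounds.** Let $\nu$ be the point mass at $m=(\frac12-\Delta,\frac12)$, with $\Delta\in(0,\frac12]$ to be chosen. We first run the algorithm on the instance $m$.

Let $\beta_{a,n}=\int_0^1\ell_n(v)\,dv$, computed for arm $a$. Then $\beta_{a,0}=1$, and Lemma 1(i) gives $\beta_{a,n}\le Cn^{-1/2}e^{1.02G_n}$ for $n\ge1$. In round $t$, write $\beta_a=\beta_{a,N_a(t)}$. Since $\eta\le1/2$, the posterior odds against the point $m$ are at most

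$$
\beta_1\beta_2\quad\text{for }\nu^{\rm mix},\qquad\qquad\beta_1+\beta_2+\beta_1\beta_2\quad\text{for }\nu^{\rm arm}.
$$

As $a(m)=2$, these odds also bound the ratio $\mathbb P(A_t=1\mid\mathcal G_t)/\mathbb P(A_t=2\mid\mathcal G_t)$.

Fix an integer $N\ge1$, and let $X$ count the rounds with $A_t=1$ and $N\le N_1(t)<2N$. Put

$$
\beta^*=\max_{N\le n<2N}\beta_{1,n},\qquad\beta^+=\sum_{n<T}\beta_{2,n}.
$$

Each value of $N_2(t)$ occurs at most once together with $A_t=2$. Hence $\mathbb E[X\mid\mathcal G]$ is at most

$$
\beta^*\beta^+\quad\text{for }\nu^{\rm mix},\qquad\qquad T\beta^*+\beta^++\beta^*\beta^+\quad\text{for }\nu^{\rm arm}.
$$

The interval $[N,2N)$ meets at most five blocks $Q_j$. Lemma 1(iii) and subadditivity of $s\mapsto s^{3/4}$ give

$$
\mathbb E(\beta^*)^{3/4}\le CN^{-3/8},\qquad\mathbb E(\beta^+)^{3/4}\le1+C\sum_{j:\,q^j\le T}q^{3j/8}\le CT^{3/8}.
$$

So with probability at least $3/4$, both $\beta^*\le C/\sqrt N$ and $\beta^+\le C\sqrt T$. The constants do not depend on $\Delta$.

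Choose $N=\lceil C'T^{1/3}\rceil$ for $\nu^{\rm mix}$ and $N=\lceil C'T^{2/3}\rceil$ for $\nu^{\rm arm}$, where $C'$ is a large constant. On the event above, $\mathbb E[X\mid\mathcal G]\le N/4$. Thus $\mathbb P_m(X\ge N)\le1/2$. If arm 1 is played at least $2N$ times, then $X=N$. So the event $\mathcal E$ that arm 1 is played fewer than $2N$ times satisfies $\mathbb P_m(\mathcal E)\ge1/2$.

Now let $\theta=(\frac12+\Delta,\frac12)$ with $\Delta=c'/\sqrt N$, for a small constant $c'$. The event $\mathcal E$ depends on the rewards of arm 1 only through the first $2N$ of them. The KL divergence between their laws under $m$ and under $\theta$ is at most $4N\bar\sigma^2\Delta^2\le1/8$. Pinsker's inequality gives $\mathbb P_\theta(\mathcal E)\ge1/4$.

For $T\ge C$, the regret on $\theta$ is therefore at least

$$
\tfrac14\,\sigma^2\Delta\,(T-2N)\ge cT/\sqrt N .
$$

This is of order $T^{5/6}$ for $\nu^{\rm mix}$ and $T^{2/3}$ for $\nu^{\rm arm}$. ∎
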